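# MODEL SELECTION ON A RANDOM DESIGN WITHOUT UNIFORM NORM EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a possibly unbounded regression function in $\mathbb L^2(\nu)$. The measure $\nu$ is known, and the average law of the design has a bounded density with a known positive lower bound. We introduce a rule that discards some models after seeing the design. Under an angle condition on the collection, the empirical distance always dominates the $\mathbb L^2$ distance on the retained models. A given model is retained with high probability once $n$ exceeds a multiple of $\Lambda\ln n+\Gamma$, where $\Lambda$ is a Christoffel bound and $\Gamma$ a sequential complexity. Under Gaussian or moment assumptions, with known variance, penalized least squares on the retained linear models satisfies the fixed-design oracle inequality, up to constants and an exponentially small remainder. For subsets of any orthonormal system of $N$ functions with Christoffel bounds at most $L$, it suffices that $n\ge CL\ln(Nn)$. For the Walsh system with $L\le\sqrt N$ this order is optimal, and the unscreened estimator can fail there. For $d\times d$ matrix completion with Gaussian errors, we obtain an oracle inequality over incoherent matrices at the optimal order of sample size. Its variance term is of order $\sigma^2rd/n$ at rank $r$, and it involves neither a bound on the entries nor a condition number. Computational efficiency is not addressed.

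**Mathematics Subject Classification.** 62G08, 62J05, 60E15.

**Keywords and phrases:** Model selection, random design, oracle inequalities, Christoffel function, matrix completion.

## Introduction

Let $\mathcal A$ be a measurable space carrying a known probability measure $\nu$. We observe

$$Y_i=s(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where $n\ge2$ and $s\in\mathbb L^2(\mathcal A,\nu)$ is unknown. The design points $X_i$ are independent, and $\mu$ denotes the average of their laws. The errors are i.i.d., centered and independent of the design, with known variance $\sigma^2>0$. We write $\|\cdot\|_\nu$ for the norm of $\mathbb L^2(\mathcal A,\nu)$ and $\|t\|_n^2=n^{-1}\sum_it^2(X_i)$.

Given linear models $S_m$, $m\in\mathcal M$, Baraud [5] showed that a truncated penalized least-squares estimator satisfies

$$\mathbb E\|s-\tilde s\|_\nu^2\le C\inf_{m\in\mathcal M}\Big[\inf_{t\in S_m}\|s-t\|_\nu^2+\mathrm{pen}(m)\Big]+\text{remainder}.\tag{2}$$

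The penalty is the one used for a fixed design, and no bound on $\|s\|_\infty$ is needed. In exchange, all the models must lie in one space of dimension less than $n$, on which, with high probability,

$$\|t-t'\|_\nu^2\le\rho_0\|t-t'\|_n^2\quad\text{for all }t,t'.\tag{3}$$

For a single space $V$, Inequality (3) is well understood. Let $\Lambda(V)$ be the smallest constant such that $\|u\|_\infty^2\le\Lambda(V)\|u\|_\nu^2$ on $V$. We call it the Christoffel bound of $V$. When $\mu=\nu$, (3) holds with high probability as soon as $n\ge C\Lambda(V)\ln n$ (Cohen, Davenport and Leviatan [13]). We ask whether (2) can be obtained with about as many observations when the right space is unknown and the collection spans far more than $n$ dimensions.

This cannot be done by proving (3) on the union of the models. For combinations of $D$ out of $N$ Walsh functions, (3) can require of order $D\ln D\ln N$ points (Błasiok *et al.* [7]). For incoherent $d\times d$ matrices of rank one, it fails for every design with $n\le d^2/2$ (Section 3.1).

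We therefore let (3) fail and remove the models responsible. When the design hardly sees a difference $t-t'$, we discard whichever of the two models carries a fixed fraction of its energy. Inequality (3) then holds on the remaining models by construction. Our main theorem says that each *given* model is unlikely to be discarded, which is all that (2) needs. It has two applications.

- Suppose that the models are spanned by subsets of an arbitrary orthonormal system of $N$ functions and have Christoffel bounds at most $L$. Then (2) holds when $n\ge CL\ln(Nn)$. If $N$ is polynomial in $n$, this is the condition for a known model, up to a constant.
- In matrix completion with Gaussian errors, (2) holds with a penalty of order $\sigma^2rd/n$. The infimum runs over all matrices whose rank $r$ and coherence $\mu_0$ satisfy $n\ge C\mu_0rd\ln d$.

Unlike [5], we use a known lower bound on the design density. The rule is also an exhaustive search, and our numerical constants are far from practical.

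For orthonormal systems, the comparison with the known-support sample size was proposed by Adcock, Boyer and Brugiapaglia [1]. They reach that size for signals with random signs, under an additional coherence condition and with the noise amplified by $\sqrt D$. For uniformly bounded systems, Candès and Plan [10] use of order $D\ln N$ points, but their bound involves the $\ell_1$ approximation error and extra logarithms. Their weak restricted isometry property is a forerunner of our idea of fixing one of the two models. The bounds of Haviv and Regev [18] and of Nakos, Song and Wang [22] use of order $D\ln^2D\ln N$ and $D\ln D\ln N$ Fourier samples respectively. Comte and Genon-Catalot [14] already select within a design-dependent collection, obtained by checking the Gram matrix of each of a nested sequence of models.

In noisy matrix completion, the risk bounds of Koltchinskii, Lounici and Tsybakov [20] and Klopp [19] depend on a bound on the entries. This is the defect that [5] removed for linear models. The bounds of Chen *et al.* [12] avoid it, but need a larger sample, depending on the condition number. Exact recovery from $C\mu_0rd\ln d$ noiseless entries was recently proved for nuclear norm minimization by Hariri [17] and Yan *et al.* [28]. We know of no earlier inequality of the form (2) at that sample size.

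Section 1 states the general results, and Sections 2 and 3 contain the applications. The general results are proved in Sections 4 and 5. The letters $c$ and $C$ stand for positive constants whose values may change, and $\mathbb E_\xi$ denotes expectation given the design.

## 1. Presentation of the results

### 1.1. The assumptions

**(H$_{\rm Des}$)** The measure $\mu$ has a density $g$ with respect to $\nu$ such that $0<h_0\le g\le h_1<\infty$. The number $h_0$ is known.

For each $m\in\mathcal M$, let $V_m$ be a finite-dimensional space of bounded measurable functions on which $\|\cdot\|_\nu$ is a norm. The model $S_m$ is a nonempty subset of $V_m$. We denote by $\pi_m$ the orthogonal projector of $\mathbb L^2(\mathcal A,\nu)$ onto $V_m$, and set $\Lambda_m=\Lambda(V_m)$. To avoid measurability questions, we assume that $\mathcal M$ or $\mathcal A$ is finite.

**(H$_{\rm Ang}$)** There is $\kappa\ge1$ such that, for all $m,m'\in\mathcal M$ and $f\in S_m-S_{m'}$,

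$$\|f\|_\nu^2\le\kappa\max\{\|\pi_mf\|_\nu^2,\|\pi_{m'}f\|_\nu^2\}.$$

We also need to measure the size of the collection as seen from one model. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform random signs. A *strategy with budget $b$* is a finite sequence of pairs $(z_k,a_k)\in\mathcal A\times\mathbb R$ such that $(z_k,a_k)$ is a function of $\varepsilon_1,\dots,\varepsilon_{k-1}$ and $\sum_ka_k^2\le b$ for all values of the signs. For a class $\mathcal F$ of functions, set

$$\Gamma(\mathcal F)=\sup\Big(\mathbb E\sup_{f\in\mathcal F}\Big|\sum_k\varepsilon_ka_kf(z_k)\Big|\Big)^2,\tag{4}$$

where the first supremum runs over strategies with budget one. This is a weighted form of the sequential Rademacher complexity of [24]. We put $\Gamma_m=\Gamma(\mathcal F_m)$, where

$$\mathcal F_m=\{f/\|f\|_\nu:\ f\in S_m-S_{m'},\ m'\in\mathcal M,\ \|f\|_\nu>0\}.$$

### 1.2. The main theorem

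Let $\rho_0=32\kappa/h_0$. We *discard* $m$ if some $f\in\mathcal F_m$ satisfies

$$\|\pi_mf\|_\nu^2\ge1/\kappa\qquad\text{and}\qquad\|f\|_n^2<1/\rho_0.\tag{5}$$

The set $\widehat{\mathcal M}$ of retained indices depends on the data only through the design.

**Theorem 1.1.** *There are numerical constants $c_0,c_1>0$ such that the following hold under* (H$_{\rm Des}$) *and* (H$_{\rm Ang}$).

*(i) For every design, (3) holds on $\bigcup_{m\in\widehat{\mathcal M}}S_m$.*

*(ii) If $m\in\mathcal M$ satisfies*

$$\Lambda_m\ln n+\Gamma_m\le c_0h_0n/\kappa^2,\tag{6}$$

*then*

$$\mathbb P(m\notin\widehat{\mathcal M})\le\frac{\omega_m}{n},\qquad\text{where }\ \omega_m=\exp\Big(-\frac{c_1h_0n}{\kappa\Lambda_m}\Big).$$

If $V_m=\{0\}$, then $m$ is never discarded and we set $\omega_m=0$. Condition (6) involves only differences with one end in $S_m$, and $\Gamma_m$ carries no logarithmic factor. These two features are why it can hold when (3) fails on the whole collection.

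### 1.3. The oracle inequality

Suppose now that $\mathcal M$ is finite and that each $S_m$ is a linear space of dimension $D_m\ge1$. Fix $\theta>0$. We use the two settings of [5].

**(K1)** For some $a_0>0$ and $p>2(2+a_0)$, $\mathbb E|\xi_1|^p<\infty$. Put

$$\mathrm{pen}(m)=(1+\theta)\sigma^2D_m/n,\qquad\Sigma=\sum_mD_m^{-a_0}.$$

**(K2)** The errors are Gaussian. For weights $L_m\ge0$, put

$$\mathrm{pen}(m)=(1+\theta)(1+\sqrt{2L_m})^2\sigma^2D_m/n,\qquad\Sigma=\sum_me^{-L_mD_m}.$$

Write $\|Y-t\|_n^2=n^{-1}\sum_i(Y_i-t(X_i))^2$. Let $(\hat m,\tilde s)$ minimize $\|Y-t\|_n^2+\mathrm{pen}(m)$ over $m\in\widehat{\mathcal M}$ and $t\in S_m$. If $\widehat{\mathcal M}$ is empty, put $\tilde s=0$. No truncation is applied.

**Theorem 1.2.** *Assume* (H$_{\rm Des}$), (H$_{\rm Ang}$), *and either* (K1) *or* (K2). *For every $s\in\mathbb L^2(\mathcal A,\nu)$ and every $m$ satisfying (6),*

$$\mathbb E\|s-\tilde s\|_\nu^2\le C\Big[\inf_{t\in S_m}\|s-t\|_\nu^2+\mathrm{pen}(m)+\frac{\sigma^2\Sigma}{n}+\omega_m\|s\|_\nu^2\Big].\tag{7}$$

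*The constant $C$ depends only on $h_0,h_1,\kappa,\theta$ and, under* (K1), *on $a_0$, $p$ and $\mathbb E|\xi_1/\sigma|^p$.*

## 2. Models built from an orthonormal system

### 2.1. The risk bound

Let $\varphi_1,\dots,\varphi_N$ be measurable functions. For $T\subset\{1,\dots,N\}$, set

$$\Phi(T)=\Big\|\sum_{j\in T}\varphi_j^2\Big\|_\infty.$$

Consider finitely many nonzero linear spaces $S_m\subset V_m=\mathrm{span}\{\varphi_j:j\in T_m\}$. We assume that, for some $K\ge1$,

$$\sum_jb_j^2\le\Big\|\sum_jb_j\varphi_j\Big\|_\nu^2\le K\sum_jb_j^2\tag{8}$$

whenever $b$ is supported on a set $T_m\cup T_{m'}$. Every orthonormal system satisfies (8) with $K=1$, and then $\Phi(T_m)=\Lambda_m$.

**Theorem 2.1.** *Assume* (H$_{\rm Des}$), *(8), and either* (K1) *or* (K2). *Let $L=\max_m\Phi(T_m)$ and screen with $\kappa=2K$. There is a numerical constant $c_2>0$ such that, if*

$$L\ln(Nn)\le c_2h_0n/K^2,\tag{9}$$

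*then (7) holds for every $m\in\mathcal M$, with $\omega_m\le\exp\big(-c_1h_0n/(2K\Phi(T_m))\big)$.*

*Proof.* Delete the indices that belong to no $T_m$. By (8) and the Cauchy–Schwarz inequality, $\Lambda_m\le\Phi(T_m)$. Integrating $\sum_{j\in T_m}\varphi_j^2$ gives $|T_m|\le L$.

Write $f\in S_m-S_{m'}$ as $f_1+f_2$, with coefficients supported on $T_m$ and $T_{m'}\setminus T_m$ respectively. By (8), $\|f_1\|_\nu+\|f_2\|_\nu\le\sqrt{2K}\|f\|_\nu$. Since

$$\|f\|_\nu^2=\langle\pi_mf,f_1\rangle_\nu+\langle\pi_{m'}f,f_2\rangle_\nu,$$

Condition (H$_{\rm Ang}$) holds with $\kappa=2K$.

To bound $\Gamma_m$, take a strategy with budget one and put

$$Z_j=\sum_k\varepsilon_ka_k\varphi_j(z_k),\qquad W_j=\sum_ka_k^2\varphi_j^2(z_k)\le L.$$

For every real $y$, $\mathbb E\exp(yZ_j-y^2W_j/2)\le1$. We integrate in $y$ against the standard Gaussian law, following the method of mixtures [15], and sum over $j$. This gives $\mathbb EU\le N$, where

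$$U=\sum_j(1+W_j)^{-1/2}\exp\Big(\frac{Z_j^2}{2(1+W_j)}\Big).$$

For all $j$ we have $Z_j^2\le2(1+W_j)\ln(U\sqrt{1+L})$. Moreover $\sum_{j\in T_m\cup T_{m'}}(1+W_j)\le4L$, and elements of $\mathcal F_m$ have coefficient vectors of Euclidean norm at most one. The Cauchy–Schwarz and Jensen inequalities yield

$$\Gamma_m\le8L\ln(N\sqrt{1+L}).$$

Thus (9) implies (6) if $c_2$ is small enough, and Theorem 1.2 applies. □

The framework of [5] corresponds to $T_m=\{1,\dots,N\}$ for every $m$. Here $N$ may be much larger than $n$. For an orthonormal system, one can select among all nonempty subsets satisfying (9), with $L_m=\ln(e^2N/D_m)$ under (K2). Then $\Sigma\le1$, and the penalty is of order $\sigma^2D_m\ln(eN/D_m)/n$.

Condition (9) benefits from localization. On $[0,1]\times\{-1,1\}^k$, take the functions $\psi_I(z)x_i$, where $\psi_I$ is the Haar wavelet on a dyadic interval of length at least $2^{-J}$. Allow every set $T$ that involves at most $q$ of the variables $x_i$ at each point $z$, the variables being free to change with $z$. Then $\Phi(T)\le q2^{J+1}$. The weighted sparsity $\sum_{j\in T}\|\varphi_j\|_\infty^2$, which governs the sample size in [25], can be as large as $q4^J$.

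### 2.2. Sharpness, and the need for screening

Let the design be i.i.d. with law $\nu$, uniform on the group $\{-1,1\}^k$. Consider its $N=2^k$ characters, the Walsh functions, and let $D=2^q$ with $1\le q<k$. Here $\Phi(T)=|T|$, so for sets of size at most $D$, Condition (9) holds when $n\ge CD\ln N$.

**Proposition 2.1.** *For every estimator $\hat s$ and every $R>0$, there is a combination $s$ of $D$ Walsh functions with $\|s\|_\nu=R$ and*

$$\mathbb E\|s-\hat s\|_\nu^2\ge\tfrac12R^2\,\mathbb P\big(\mathrm{Bin}(n,1/D)<k-q\big).$$

*The right-hand side is at least $R^2/4$ if $n\le\frac12D\log_2(N/D)$, and at least $\frac12R^2e^{-2n/D}$ for every $n$.*

*Proof.* Let $H=\{x_1=\dots=x_q=1\}$ and $s=R\sqrt D\,\mathbb 1_H\chi$, where $\chi$ is a uniformly drawn character of the last $k-q$ coordinates. The possible values of $s$ are orthogonal, have norm $R$, and are combinations of $D$ characters.

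Reveal the values $s(X_i)$, which can only decrease the Bayes risk. Each design point in $H$ gives one linear equation over $\mathbb F_2$ for $\chi$. With fewer than $k-q$ such points, the posterior is uniform on at least two functions, so its variance is at least $R^2/2$. The last two assertions follow from Markov's inequality and from $(1-1/D)^n\ge e^{-2n/D}$. □

Since $R/\sigma$ is arbitrary, both the logarithm in (9) and the last term of (7) are needed, up to constants, when $D\le\sqrt N$.

We next use the following result of Błasiok *et al.* [7] (Th. 3.1 and its proof). There is $c>0$ such that, if

$$k\to\infty,\qquad\min(q,k-q)\ge12\log_2k,\qquad n\le cDq(k-q),\tag{10}$$

then, with probability tending to one, some subgroup of index $D$ contains no design point. They state this for points selected by independent Bernoulli trials. It passes to our design, which can be coupled so as to lie, with probability tending to one, in a Bernoulli sample of mean size $2cDq(k-q)$.

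**Proposition 2.2.** *Take the models $S_0=\mathrm{span}\{1,x_1\}$ and $S_G=\mathrm{span}\{1+\sqrt D\,\mathbb 1_G\}$, where $G$ ranges over the subgroups of index $D$. Use* (K2) *with $L_m=\ln|\mathcal M|$, and let $s$ be the constant $R$. Under (10), the unscreened penalized least-squares estimator has squared error at least $R^2/4$ with probability tending to one.*

*Proof.* If $G$ contains no design point, $S_G$ coincides with the constants on the design. Passing from $S_G$ to $S_0$ then lowers the least-squares criterion by at most $\sigma^2/n$ times a $\chi^2(1)$ variable. It raises the penalty by more than $2\sigma^2\ln|\mathcal M|/n$. Hence $S_0$ is rejected with probability tending to one. The squared distance from $s$ to any other model is $R^2(1-D^{-1/2})/2\ge R^2/4$. □

Truncating this estimator to zero does not help. In contrast, Theorem 2.1 bounds the screened risk by $C(\sigma^2\ln|\mathcal M|/n+R^2e^{-cn})$ once $n\ge CDk$. For $q=k/2$, both statements apply when $CDk\le n\le cDk^2$.

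The same subgroups show that (H$_{\rm Ang}$) cannot simply be dropped from Theorem 1.1. List the functions $\sqrt D\,\mathbb 1_G$ as $g_1,\dots,g_J$. For $m\in\{0,1\}^J$, let $S_m=\{\sum_j3^{-j}m_jg_j\}$ and let $V_m$ be its span. Elements of $\mathcal F_m$ have coefficients of $\ell_1$ norm at most $3\sqrt D$, so $\Lambda_m\le9D$ and $\Gamma_m\le18D\ln(2N)$. Yet if some $g_j$ vanishes on the design, a subcollection satisfying (3) contains at most half of the indices.

## 3. Matrix completion

### 3.1. The models

Let $\nu$ be uniform on $\mathcal A=\{1,\dots,d\}^2$, with $d\ge2$. Functions are now matrices, and $\|M\|_\nu=\|M\|_F/d$, where $\|\cdot\|_F$ is the Frobenius norm. Let $P_M$ and $Q_M$ be the orthogonal projectors onto the column and row spaces of $M$. With $(e_i)$ the canonical basis and $|\cdot|$ the Euclidean norm, set

$$\lambda(M)=\max_i\max\{|P_Me_i|^2,|Q_Me_i|^2\}.$$

For a matrix of rank $r$, the coherence $\mu_0$ is defined by $\lambda(M)=\mu_0r/d$. Given $\beta>0$, we take

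$$\mathcal M=\{M:\lambda(M)\le\beta\},\qquad S_M=\{M\},\qquad V_M=\{P_MA+BQ_M:\ A,B\in\mathbb R^{d\times d}\}.$$

If $\beta\ge2/d$ and $n\le d^2/2$, Inequality (3) fails on $\mathcal M$. Indeed, some row $i$ has at least $d/2$ unobserved entries. If $v$ is their indicator vector, then $\mathbf 1v^\top$ and $(\mathbf 1-e_i)v^\top$ belong to $\mathcal M$ and agree on the design.

**Lemma 3.1.** *This collection satisfies* (H$_{\rm Ang}$) *with $\kappa=2$, and*

$$\Lambda_M\le2d^2\lambda(M),\qquad\Gamma_M\le162\,\beta d^2\ln(2d).$$

*Proof.* Write $P=P_M$, $Q=Q_M$ and $E_{(i,j)}=e_ie_j^\top$. Since $\pi_MA=A-(I-P)A(I-Q)$, we have $\|\pi_ME_x\|_F^2\le2\lambda(M)$ for all $x\in\mathcal A$. This gives the bound on $\Lambda_M$.

For $f=M-M'$ we have $(I-P)f(I-Q_{M'})=0$. Therefore

$$\|f\|_F^2\le\|Pf\|_F^2+\|fQ_{M'}\|_F^2\le\|\pi_Mf\|_F^2+\|\pi_{M'}f\|_F^2,$$

which proves (H$_{\rm Ang}$).

Now take a strategy with budget one and let $H=\sum_k\varepsilon_ka_kE_{z_k}$. We must bound the Frobenius product $\langle f,H\rangle$. For the component $\pi_Mf$,

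$$|\langle\pi_Mf,H\rangle|\le\|f\|_F\|\pi_MH\|_F,\qquad\mathbb E\|\pi_MH\|_F^2\le2\beta.\tag{11}$$

For the other component, introduce the $2d\times2d$ matrices

$$A_k=\begin{pmatrix}0&E_{z_k}\\E_{z_k}^\top&0\end{pmatrix},\qquad Z=\sum_k\varepsilon_ka_kA_k,\qquad W=\sum_ka_k^2A_k^2.$$

The matrix $W$ is diagonal, with entries at most one and trace at most two. For fixed symmetric matrices $A$ and $B$, Lieb's theorem gives $\mathbb E\,\mathrm{tr}\exp(B+\varepsilon_1A)\le\mathrm{tr}\exp(B+A^2/2)$ ([27], Cor. 3.3 and Lem. 4.3). By induction, $\mathbb E\,\mathrm{tr}\exp(yZ-y^2W/2)\le2d$ for every real $y$.

Let $\ell=\ln(2d)$, and let $U$ be the sum of these traces over $y=\pm j\sqrt\ell$, $1\le j\le d$. Then $\mathbb E\ln(1+U)\le\ln(1+4d^2)\le3\ell$. For a unit vector $v$ and $y=j\sqrt\ell$,

$$|v^\top Zv|\le\tfrac12y\,v^\top Wv+\ln(1+U)/y.$$

Put $w=v^\top Wv+1/d\in[1/d,2]$ and choose $j=\lceil w^{-1/2}\rceil\le2w^{-1/2}$. By homogeneity, for all $v\in\mathbb R^{2d}$,

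$$|v^\top Zv|\le\zeta\,|v|\sqrt{v^\top(W+I/d)v},\qquad\zeta=\sqrt\ell+\frac{\ln(1+U)}{\sqrt\ell},\tag{12}$$

and $\mathbb E\zeta\le4\sqrt\ell$.

Let $M'=\sum_j\alpha_jp_jq_j^\top$ be a singular value decomposition with $\alpha_j>0$, and set $v_j=((I-P)p_j,(I-Q)q_j)\in\mathbb R^{2d}$. Then

$$\langle f-\pi_Mf,H\rangle=-\tfrac12\sum_j\alpha_jv_j^\top Zv_j.$$

On the one hand,

$$\sum_j\alpha_j^2|v_j|^2=\|(I-P)f\|_F^2+\|f(I-Q)\|_F^2\le2\|f\|_F^2.$$

On the other hand, for $i\le d$,

$$\sum_jv_j(i)^2=|P_{M'}(I-P)e_i|^2\le(|P_{M'}e_i|+|Pe_i|)^2\le4\beta,$$

and the same bound holds for $i>d$. Since $W+I/d$ is diagonal with trace at most four, $\sum_jv_j^\top(W+I/d)v_j\le16\beta$. By (12) and the Cauchy–Schwarz inequality,

$$|\langle f-\pi_Mf,H\rangle|\le2\zeta\sqrt{2\beta}\,\|f\|_F$$

simultaneously for all $M'\in\mathcal M$. Together with (11) and $\|f\|_F=d\|f\|_\nu$, this gives $\sqrt{\Gamma_M}\le d\sqrt{2\beta}(1+8\sqrt\ell)\le9d\sqrt{2\beta\ell}$. □

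### 3.2. The risk bound

Choose

$$\beta=\frac{c_0h_0n}{656\,d^2\ln(dn)}.$$

By Lemma 3.1, every $M\in\mathcal M$ satisfies (6). Let $\Xi=\sum_i\xi_iE_{X_i}$, with operator norm $\|\Xi\|$. Let $\hat\tau$ be the smallest $\tau\ge0$ such that $\mathbb E_\xi(\|\Xi\|^2-\tau)_+\le\tau/d$. For Gaussian errors, $\hat\tau$ is a known function of $\sigma$ and the design. Set

$$\mathrm{pen}(M)=4\rho_0\,\frac{d^2\hat\tau}{n^2}\,\mathrm{rank}(M).$$

Let $\tilde s$ be any estimator that minimizes $\|Y-M\|_n^2+\mathrm{pen}(M)$ over $\widehat{\mathcal M}$ up to an error $\sigma^2/n$.

**Theorem 3.1.** *Assume* (H$_{\rm Des}$), *Gaussian errors and $n\ge d\ln d$. For every matrix $s$,*

$$\mathbb E\|s-\tilde s\|_\nu^2\le C\inf_{\lambda(M)\le\beta}\Big[\|s-M\|_\nu^2+\frac{\sigma^2d\,(\mathrm{rank}(M)+1)}{n}+\|s\|_\nu^2\exp\Big(-\frac{c_1h_0n}{4d^2\lambda(M)}\Big)\Big],$$

*where $C$ depends only on $h_0$ and $h_1$.*

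The infimum includes every matrix with $n\ge C\mu_0rd\ln d$. In the worst case, this order is necessary even for noiseless recovery (Candès and Tao [11], Th. 1.7). Nothing is assumed about $s$, the singular values of $M$, or the signal-to-noise ratio.

*Proof.* We apply Lemma 4.1 below. The zero matrix is always retained. Comparing criteria gives $\|\tilde s\|_n^2\le4\|Y\|_n^2+2\sigma^2/n$, so Theorem 1.1(i) gives condition (a) of that lemma.

Suppose that $M$ is retained. Let $f=\tilde s-M$, and let $r$ and $\tilde r$ be the ranks of $M$ and $\tilde s$. By (3),

$$2\langle\xi,f\rangle_n\le\frac2n\|\Xi\|\sqrt{r+\tilde r}\,\|f\|_F\le\frac14\|f\|_n^2+\frac{4\rho_0d^2}{n^2}(r+\tilde r)\|\Xi\|^2.$$

The definition of $\tilde s$ gives

$$\tfrac12\|f\|_n^2\le2\|s-M\|_n^2+2\langle\xi,f\rangle_n+\mathrm{pen}(M)-\mathrm{pen}(\tilde s)+\sigma^2/n.$$

Since $(r+\tilde r)\|\Xi\|^2+(r-\tilde r)\hat\tau\le2r\hat\tau+2d(\|\Xi\|^2-\hat\tau)_+$, we obtain

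$$\mathbb E_\xi\|f\|_n^2\le8\|s-M\|_n^2+32\rho_0d^2(r+1)\hat\tau/n^2+4\sigma^2/n.$$

It remains to prove that $\mathbb E\hat\tau\le C\sigma^2n/d$. Let $N_1$ be the largest number of observations in a row or column, and $N_2$ the largest number at one entry. Given the design, $\Xi$ has independent centered Gaussian entries. For such a matrix, the bound of Bandeira and van Handel [3] (Th. 3.1) reads

$$(\mathbb E_\xi\|\Xi\|)^2\le C\sigma^2(N_1+N_2\ln d).$$

By Gaussian concentration, $\|\Xi\|$ exceeds $\mathbb E_\xi\|\Xi\|+x$ with conditional probability at most $\exp(-x^2/(2\sigma^2N_2))$. Integrating this tail gives

$$\hat\tau\le2(\mathbb E_\xi\|\Xi\|)^2+4\sigma^2N_2(1+\ln d).$$

Each count is a sum of independent Bernoulli variables. Exponential moments give $\mathbb EN_1\le\ln(2d)+2h_1n/d$. Fourth factorial moments give $\mathbb E(N_2-3)_+^4\le d^2(h_1n/d^2)^4$, so $\mathbb EN_2\le3+h_1n/d^{3/2}$. Since $\ln d\le n/d$, the bound on $\mathbb E\hat\tau$ follows. □

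## 4. Proofs of Theorems 1.1 and 1.2

The main tool is an inequality for deterministic points, proved in Section 5.

**Proposition 4.1.** *Let $(V,\|\cdot\|)$ be a finite-dimensional Euclidean space of functions such that $\|u\|_\infty^2\le\Lambda\|u\|^2$, with $\Lambda>0$. Let $\Gamma(\mathcal F)\le\Gamma<\infty$. Fix $x_1,\dots,x_n\in\mathcal A$, $\eta\in(0,1/2]$ and $B,z>0$, and put*

$$Q=\Lambda\big(2\eta^{-2}\ln(4n+2)+z\big).$$

*With probability at least $1-e^{-z}$,*

$$\Big|\sum_{i=1}^n\varepsilon_iu(x_i)f(x_i)\Big|\le2\eta B+2\sqrt{B\Gamma}+16\sqrt{BQ}\tag{13}$$

*for all $u\in V$ and $f\in\mathcal F$ such that $\|u\|\le1$, $\sum_iu^2(x_i)\le B$ and $\sum_if^2(x_i)\le B$.*

### 4.1. Proof of Theorem 1.1

Let $t\in S_m$ and $t'\in S_{m'}$, with $m,m'$ retained and $\|t-t'\|_\nu>0$. The function $f=(t-t')/\|t-t'\|_\nu$ belongs to $\mathcal F_m$, and $-f$ belongs to $\mathcal F_{m'}$. By (H$_{\rm Ang}$), the first inequality in (5) holds for one of the two indices. The second must therefore fail, which proves (i).

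For (ii), we may assume $V_m\ne\{0\}$. Division by $\sqrt g$ is an isometry from $\mathbb L^2(\nu)$ to $\mathbb L^2(\mu)$. Let $V$ and $\mathcal F$ be the images of $V_m$ and $\mathcal F_m$, and put

$$\Lambda=\Lambda_m/h_0,\qquad\Gamma=\Gamma_m/h_0,\qquad a=\kappa^{-1/2}.$$

Then $\|u\|_\infty^2\le\Lambda\|u\|_\mu^2$ on $V$. Also $\Gamma(\mathcal F)\le\Gamma$, because the factors $\sqrt{h_0/g(z_k)}\le1$ can be absorbed into the weights of a strategy. We take $c_0=10^{-12}$, so that (6) becomes

$$\Lambda\ln n+\Gamma\le10^{-12}a^4n.\tag{14}$$

If $m$ is discarded, there are $f\in\mathcal F$ and $u\in V$ such that

$$\|u\|_\mu=\|f\|_\mu=1,\qquad\langle u,f\rangle_\mu\ge a,\qquad\|f\|_n^2<a^2/32.$$

Let $\Omega_1$ be the event that such a pair exists with, in addition, $\|u\|_n^2<2$.

In an orthonormal basis of $V$, the empirical Gram matrix has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $\Lambda/n$. By the matrix Chernoff inequality ([27], Th. 1.1), its norm reaches $2$ with probability at most $\dim(V)(e/4)^{n/\Lambda}$. Since $\dim V\le\Lambda\le n$,

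$$\mathbb P(m\notin\widehat{\mathcal M})\le\mathbb P(\Omega_1)+ne^{-n/(3\Lambda)}.\tag{15}$$

Let $(X_i')$ be an independent copy of the design. Fix a design in $\Omega_1$ and a corresponding pair $(u,f)$. The variable $n^{-1}\sum_i(uf)(X_i')$ has mean at least $a$ and variance at most $\Lambda/n$. It is therefore smaller than $3a/4$ with probability at most $16\Lambda/(na^2)\le1/4$. Each of $\sum_iu^2(X_i')$ and $\sum_if^2(X_i')$ exceeds $8n$ with probability at most $1/8$. Finally, $|\langle u,f\rangle_n|<a/4$.

Consequently $\mathbb P(\Omega_1)\le2\mathbb P(\Omega_2)$, where $\Omega_2$ is the event that some unit vector $u\in V$ and some $f\in\mathcal F$ satisfy

$$\sum_i\big[(uf)(X_i')-(uf)(X_i)\big]>\frac{na}2,$$

$$\sum_i\big[u^2(X_i)+u^2(X_i')\big]<10n,\qquad\sum_i\big[f^2(X_i)+f^2(X_i')\big]<10n.$$

Exchange $X_i$ and $X_i'$ whenever $\varepsilon_i=-1$. This preserves the joint law and the last two constraints, and it inserts the signs $\varepsilon_i$ in the first sum. One of $|\sum_i\varepsilon_i(uf)(X_i)|$ and $|\sum_i\varepsilon_i(uf)(X_i')|$ must then exceed $na/4$.

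Conditionally on the two samples, apply Proposition 4.1 to each of them with

$$B=10n,\qquad\eta=a/160,\qquad z=10^{-6}a^2n/\Lambda.$$

By (14) and $\ln(4n+2)\le4\ln n$, both $Q$ and $\Gamma$ are at most $2\cdot10^{-6}a^2n$. The right-hand side of (13) is then at most

$$na\big(\tfrac18+18\sqrt{2\cdot10^{-5}}\big)<na/4.$$

Hence $\mathbb P(\Omega_2)\le2e^{-z}$. By (14), $z\ge10^6\ln n$, so (15) gives

$$\mathbb P(m\notin\widehat{\mathcal M})\le(n+4)e^{-z}\le n^{-1}e^{-z/2}.$$

This is (ii), with $c_1=5\cdot10^{-7}$. □

### 4.2. Proof of Theorem 1.2

The next lemma plays the role of Lemma 5.1 in [5]. It does not require linear models.

**Lemma 4.1.** *Assume* (H$_{\rm Des}$) *and* (H$_{\rm Ang}$). *Let $m$ satisfy (6), let $t\in S_m$, and let $\mathcal R\ge0$ be a function of the design. Suppose that an estimator $\tilde s$ has the following properties:*

*(a) $\|\tilde s\|_\nu^2\le\rho_0(4\|Y\|_n^2+2\sigma^2)$;*

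*(b) whenever $m$ is retained, $\tilde s$ belongs to a retained model and $\mathbb E_\xi\|\tilde s-t\|_n^2\le\mathcal R$.*

*Then, for a constant $C$ depending only on $\rho_0$ and $h_1$,*

$$\mathbb E\|s-\tilde s\|_\nu^2\le C\big[\|s-t\|_\nu^2+\mathbb E\mathcal R+\sigma^2/n+\omega_m\|s\|_\nu^2\big].$$

*Proof.* If $m$ is retained, Theorem 1.1(i) and (b) give

$$\mathbb E_\xi\|s-\tilde s\|_\nu^2\le2\|s-t\|_\nu^2+2\rho_0\mathcal R.$$

Otherwise we use (a), the identity $\mathbb E_\xi\|Y\|_n^2=\|s\|_n^2+\sigma^2$, and the bound $\|s\|_n^2\le2\|s-\pi_ms\|_n^2+2\Lambda_m\|s\|_\nu^2$. They yield

$$\mathbb E_\xi\|s-\tilde s\|_\nu^2\le16\rho_0\|s-\pi_ms\|_n^2+(2+16\rho_0\Lambda_m)\|s\|_\nu^2+12\rho_0\sigma^2.$$

The first term has expectation at most $16\rho_0h_1\|s-t\|_\nu^2$, because $t\in V_m$. The other two are deterministic and are incurred with probability at most $\omega_m/n$. Since $\Lambda_m\le n$, the result follows. □

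We turn to the theorem. The estimator $\tilde s$ is either zero or the empirical projection of $Y$ onto a retained linear model. Thus $\|\tilde s\|_\nu^2\le\rho_0\|\tilde s\|_n^2\le\rho_0\|Y\|_n^2$, and (a) holds.

Given the design, $\widehat{\mathcal M}$ is a fixed collection. By (3), each retained model keeps its dimension when evaluated at the design points. We may therefore apply the fixed-design results of Baraud [4] (Cor. 3.1) under (K1) and of Birgé and Massart [6] (Th. 2) under (K2). They state that, for every $m\in\widehat{\mathcal M}$ and $t\in S_m$,

$$\mathbb E_\xi\|s-\tilde s\|_n^2\le C\big[\|s-t\|_n^2+\mathrm{pen}(m)+\sigma^2\Sigma/n\big],$$

with $C$ depending only on $\theta$ and, under (K1), on the moment parameters. Hence (b) holds with $\mathcal R$ a constant multiple of this bracket. Since $\mathbb E\|s-t\|_n^2\le h_1\|s-t\|_\nu^2$ and $\sigma^2/n\le\mathrm{pen}(m)$, Lemma 4.1 gives (7). □

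## 5. Proof of Proposition 4.1

We encode $u$ level by level, starting with its largest values. At each level we modify the signs slightly, at a cost proportional to the length of the code, so that a convex potential remains under control. The class $\mathcal F$ enters only through the initial value of this potential, so $\Gamma$ is paid once.

Several ingredients have antecedents. The code is Agmon's relaxation method [2], used as a compression scheme in the manner of [16]. Decompositions by level appear in the restricted isometry proofs of [8, 18], and sharing one quadratic budget between scales is the idea of Talagrand's ellipsoid theorem [26]. Hierarchical online compression is used for a different problem in [9]. The potential is of the kind used in Pisier's renorming theorem [23].

We shall use Maurey's convex infimum-convolution inequality ([21], Th. 3), combined with Jensen's inequality. For a convex function $\phi:\mathbb R^k\to\mathbb R_+$ and a vector $\varepsilon$ of independent uniform signs, it gives

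$$\mathbb E\exp\Big(\min_{y\in\mathbb R^k}\Big\{\phi(y)+\frac{|y-\varepsilon|^2}{16}\Big\}\Big)\le\exp\big(\mathbb E\phi(\varepsilon)\big).\tag{16}$$

### 5.1. The code

Let $\mathcal U$ be the set of $u\in V$ with $\|u\|\le1$ and $\sum_iu^2(x_i)\le B$. Let $K_i\in V$ represent evaluation at $x_i$, so that $\|K_i\|^2\le\Lambda$. Put $\delta_l=2^{-l}\sqrt\Lambda$.

Given $u\in\mathcal U$, start from $v=0$ and run stages $l=1,2,\dots$ as follows. While some $i$ satisfies $|(u-v)(x_i)|>\eta\delta_l$, take the first such $i$ and replace $v$ by

$$v\pm\eta\delta_lK_i/\Lambda,$$

with the sign of $(u-v)(x_i)$. Record the index and the sign. When no such $i$ remains, record a stop symbol and end the stage.

An update at stage $l$ decreases $\|u-v\|^2$ by at least $\eta^2\delta_l^2/\Lambda$. Every stage therefore ends, and the numbers $k_l$ of updates satisfy $\sum_lk_l\delta_l^2\le\Lambda/\eta^2$.

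Let $v_l$ be the value of $v$ after stage $l$, and let $w_l$ be the whole word recorded up to then. Its length is $|w_l|=\sum_{j\le l}(k_j+1)$, so

$$\sum_l\delta_l^2|w_l|=\frac43\sum_j(k_j+1)\delta_j^2\le\frac43\Lambda\Big(\eta^{-2}+\frac13\Big)\le2\Lambda\eta^{-2}.\tag{17}$$

Define disjoint sets

$$I_l=\{i\notin I_1\cup\dots\cup I_{l-1}:\ |v_l(x_i)|\ge\delta_l\}.$$

Put $\psi_i=v_l(x_i)$ for $i\in I_l$, and $\psi_i=0$ if $i$ belongs to none of these sets. The word $w_l$ determines $I_1,\dots,I_l$ and the values of $\psi$ on them.

**Claim 1.** *For $i\in I_l$, $|\psi_i|\le4\delta_l$. For every $i$, $|\psi_i|\le2|u(x_i)|$ and $|u(x_i)-\psi_i|\le2\eta|u(x_i)|$.*

If $i\notin I_1\cup\dots\cup I_{l-1}$, then $|u(x_i)|\le(1+\eta)\delta_{l-1}\le3\delta_l$. For $l=1$ this follows from $\|u\|_\infty\le\delta_0$. This proves the first assertion, and shows that $u(x_i)=0$ when $i$ belongs to no $I_l$. For $i\in I_l$ we have $|u(x_i)-\psi_i|\le\eta\delta_l\le\eta|\psi_i|$, which gives the other two assertions.

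### 5.2. The potential

For $c\in\mathbb R^n$ and $b\ge0$, define

$$F(c,b)=\sup\ \mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^nc_if(x_i)+\sum_k\varepsilon_k'a_kf(z_k)\Big|,$$

where the first supremum runs over strategies with budget $b$, driven by auxiliary signs $\varepsilon_k'$. Products of vectors below are taken coordinatewise.

**Claim 2.** *The function $F(\cdot,b)$ is finite and convex, and*

$$F(c,b)\ge\sup_{f\in\mathcal F}\Big|\sum_ic_if(x_i)\Big|,\qquad F(0,b)\le\sqrt{b\Gamma}.$$

*Moreover, for every deterministic $\psi'\in\mathbb R^n$ with $|\psi'|^2\le b$,*

$$\mathbb EF(c+\varepsilon\psi',\,b-|\psi'|^2)\le F(c,b).\tag{18}$$

One-step strategies show that $\|f\|_\infty\le\sqrt\Gamma$ on $\mathcal F$, so $F$ is finite. It is convex in $c$ as a supremum of convex functions. The two bounds follow from the zero strategy and from (4). To prove (18), first play the pairs $(x_i,\psi_i')$. Then, for each outcome of their signs, continue with a nearly optimal strategy for the remaining budget. After padding with zero weights, this is a single strategy with budget $b$.

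### 5.3. Modifying the signs

Let $\mathcal W$ be the set of all the words $w_l$, as $u$ ranges over $\mathcal U$ and $l\ge1$. This set does not depend on the signs. A word $w\in\mathcal W$ determines:

- its stage $l$ and the set $I_l$;
- the vector $\psi^w=\psi\mathbb 1_{I_l}$;
- its predecessor $w^-=w_{l-1}$, where $w_0=\varnothing$.

Put $\gamma=8\sqrt{B/Q}$, $c^\varnothing=0$ and $b^\varnothing=4B$. Define recursively $b^w=b^{w^-}-|\psi^w|^2$, which is nonnegative by Claim 1. Let $y^w\in\mathbb R^{I_l}$ be the minimizer of

$$y\longmapsto F(c^{w^-}+y\psi^w,b^w)+\frac{\gamma\delta_l^2}{16}\sum_{i\in I_l}(y_i-\varepsilon_i)^2,$$

and set $c^w=c^{w^-}+y^w\psi^w$.

**Claim 3.** *With probability at least $1-e^{-z}$, every $w\in\mathcal W$, of stage $l$ say, satisfies*

$$F(c^w,b^w)+\frac{\gamma\delta_l^2}{16}\sum_{i\in I_l}(y_i^w-\varepsilon_i)^2\le F(c^{w^-},b^{w^-})+\gamma\delta_l^2\big(z+|w|\ln(4n+2)\big).\tag{19}$$

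Fix $w$. The sets $I_1,\dots,I_l$ are then deterministic and disjoint. By induction, $c^{w^-}$ depends only on the signs indexed by $I_1\cup\dots\cup I_{l-1}$. Condition on those signs and apply (16) to

$$\phi(y)=F(c^{w^-}+y\psi^w,b^w)/(\gamma\delta_l^2).$$

By (18), the conditional mean of $\phi(\varepsilon)$ is at most $F(c^{w^-},b^{w^-})/(\gamma\delta_l^2)$. Markov's inequality shows that (19) fails with probability at most $e^{-z}(4n+2)^{-|w|}$. The alphabet has $2n+1$ letters, so these probabilities sum to at most $e^{-z}$. This proves the claim.

### 5.4. End of the proof

Work on the event of Claim 3, and let $u$ and $f$ be as in the proposition. Let $w_1,w_2,\dots$ be the words of $u$. Put $y_i=y_i^{w_l}$ for $i\in I_l$, and $y_i=\varepsilon_i$ if $i$ belongs to no $I_l$. Set

$$\Delta^2=\sum_i\psi_i^2(y_i-\varepsilon_i)^2.$$

Sum (19) along these words, up to a stage beyond which all the $I_l$ are empty. The potentials telescope. Using $\delta_l^2\ge\psi_i^2/16$ on $I_l$, Claim 2, (17) and $\sum_l\delta_l^2\le\Lambda$, we get

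$$\Big|\sum_iy_i\psi_if(x_i)\Big|+\frac{\gamma\Delta^2}{256}\le2\sqrt{B\Gamma}+\gamma Q.$$

The cost of restoring the true signs is

$$\Big|\sum_i(\varepsilon_i-y_i)\psi_if(x_i)\Big|\le\Delta\sqrt B\le\frac{\gamma\Delta^2}{256}+\frac{64B}{\gamma}.$$

Finally, Claim 1 and the Cauchy–Schwarz inequality give

$$\Big|\sum_i\varepsilon_i\big(u(x_i)-\psi_i\big)f(x_i)\Big|\le2\eta B.$$

Adding the three inequalities proves (13), since $\gamma Q+64B/\gamma=16\sqrt{BQ}$. □

## References

[1] B. Adcock, C. Boyer and S. Brugiapaglia, On oracle-type local recovery guarantees in compressed sensing. *Inf. Inference* **10** (2021) 1-49.

[2] S. Agmon, The relaxation method for linear inequalities. *Canad. J. Math.* **6** (1954) 382-392.

[3] A.S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44** (2016) 2479-2506.

[4] Y. Baraud, Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117** (2000) 467-493.

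[5] Y. Baraud, Model selection for regression on a random design. *ESAIM Probab. Statist.* **6** (2002) 127-146.

[6] L. Birgé and P. Massart, Gaussian model selection. *J. Eur. Math. Soc.* **3** (2001) 203-268.

[7] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, *An improved lower bound for sparse reconstruction from subsampled Hadamard matrices*. arXiv:1903.12135 (2019).

[8] J. Bourgain, An improved estimate in the restricted isometry problem, in *Geometric Aspects of Functional Analysis*. Springer, *Lecture Notes in Math.* **2116** (2014) 65-70.

[9] W. Burstein, A. Iosevich and B. Krause, *A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems*. arXiv:2610.39025 (2026).

[10] E.J. Candès and Y. Plan, A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory* **57** (2011) 7235-7254.

[11] E.J. Candès and T. Tao, The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inform. Theory* **56** (2010) 2053-2080.

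[12] Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan, Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.* **30** (2020) 3098-3121.

[13] A. Cohen, M.A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** (2013) 819-834.

[14] F. Comte and V. Genon-Catalot, Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.* **72** (2020) 1023-1054.

[15] V.H. de la Peña, M.J. Klass and T.L. Lai, Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** (2004) 1902-1933.

[16] S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* **21** (1995) 269-304.

[17] E. Hariri, *Optimal matrix completion*. arXiv:2611.40571 (2026).

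[18] I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, in *Geometric Aspects of Functional Analysis*. Springer (2017) 163-179.

[19] O. Klopp, Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* **20** (2014) 282-303.

[20] V. Koltchinskii, K. Lounici and A.B. Tsybakov, Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* **39** (2011) 2302-2329.

[21] B. Maurey, Some deviation inequalities. *Geom. Funct. Anal.* **1** (1991) 188-197.

[22] V. Nakos, Z. Song and Z. Wang, *(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless*. arXiv:1909.11123 (2019).

[23] G. Pisier, Martingales with values in uniformly convex spaces. *Israel J. Math.* **20** (1975) 326-350.

[24] A. Rakhlin, K. Sridharan and A. Tewari, Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** (2015) 111-153.

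[25] H. Rauhut and R. Ward, Interpolation via weighted $\ell_1$ minimization. *Appl. Comput. Harmon. Anal.* **40** (2016) 321-351.

[26] M. Talagrand, *Upper and lower bounds for stochastic processes*. Springer (2014).

[27] J.A. Tropp, User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012) 389-434.

[28] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, *Achieving order-optimal matrix completion via nuclear norm minimization*. arXiv:2612.05894 (2026).
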